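# A comparison of norms suffices to bound the stability of interpolating kernel machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Rangamani, Rosasco and Poggio bounded the average leave-one-out ($\mathrm{CV}_{loo}$) stability of kernel interpolants in terms of the condition number of the kernel matrix, and showed that their bound is smallest at the minimum norm interpolant. We prove their theorem in a few lines, without determining how the solution moves when a point is deleted. It is enough to know that deleting a constraint cannot increase a minimum. The argument allows singular kernel matrices and unbounded outputs, and it removes three powers of the condition number from the quadratic term of the bound.

## 1 Introduction

One way to control the risk of a learning algorithm is to ask how much its predictions depend on a single training point (Bousquet and Elisseeff, 2002; Mukherjee et al., 2006). For regularized kernel methods, the penalty limits this dependence. Interpolating methods have no penalty, although they too can generalize (Liang and Rakhlin, 2020), so their stability needs a different argument.

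Rangamani, Rosasco and Poggio (2020), henceforth RRP, gave one by computing how the pseudoinverse of the kernel matrix changes when a row and a column are removed. A shorter route is available from later work, in which the leave-one-out solution is identified as an orthogonal projection of the full solution (Liang and Recht, 2023; Raginsky and Recht, 2026). Both routes describe the perturbed solution. We show that the theorem needs no such description.

**Contributions:**

- We prove the Main Theorem of RRP from one observation: a function that fits $n$ points also fits any $n-1$ of them. The two minimum norm solutions therefore lie in a common ball, and the triangle inequality finishes the proof.
- The proof treats all interpolants in the hypothesis space, kernel matrices of any rank, and linear regression at once.
- It gives a smaller bound than the one stated by RRP, and it also recovers the constants implicit in their proof.

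**Organization:** Section 2 fixes notation, and Section 3 recalls how stability controls risk. Section 4 states and proves the theorem. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Statistical Learning and Interpolation

Let $S=(z_1,\dots,z_n)$, with $z_j=(\mathbf x_j,y_j)\in\mathbb R^d\times\mathbb R$, be an i.i.d. sample, and let $S_i$ be $S$ with $z_i$ deleted. The loss is $V(f,z)=(y-f(\mathbf x))^2$ and the risk is $I[f]=\mathbb E_z V(f,z)$.

A function *interpolates* a sample if its loss is zero at every point of that sample. Since the theorem concerns interpolating solutions, we assume throughout that $S$ almost surely has an interpolant in the hypothesis space. Interpolants are chosen measurably, and expectations of nonnegative quantities may be infinite.

### 2.1 Kernel least squares and the minimum norm interpolant

The hypothesis space is a reproducing kernel Hilbert space $\mathcal H$ with kernel $K$. Write $K_{\mathbf x}=K(\mathbf x,\cdot)$, so that $f(\mathbf x)=\langle f,K_{\mathbf x}\rangle_{\mathcal H}$. By Cauchy–Schwarz,

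$$|f(\mathbf x)|\le \sqrt{K(\mathbf x,\mathbf x)}\,\|f\|_{\mathcal H}. \tag{1}$$

Let $\mathbf K=(K(\mathbf x_j,\mathbf x_k))_{j,k=1}^n$ and $\mathbf y=(y_1,\dots,y_n)^\top$. We write $\mathbf K^\dagger$ for the pseudoinverse and put $\operatorname{cond}(\mathbf K)=\|\mathbf K\|_{op}\|\mathbf K^\dagger\|_{op}$. This number is at least $1$ unless $\mathbf K=0$.

Denote by $f_S^\dagger$ and $f_{S_i}^\dagger$ the interpolants of $S$ and $S_i$ of least norm. The standard representer formula reads

$$f_S^\dagger=\sum_{j=1}^n(\mathbf K^\dagger\mathbf y)_jK_{\mathbf x_j},\qquad \|f_S^\dagger\|_{\mathcal H}=R:=\sqrt{\mathbf y^\top\mathbf K^\dagger\mathbf y}. \tag{2}$$

**Remark 1 (The representer formula in any rank).** Formula (2) is textbook background, in RRP as here. We check it for completeness.

Let $f$ interpolate $S$. If $\mathbf K\mathbf a=0$, then $h=\sum_j a_jK_{\mathbf x_j}$ has squared norm $\mathbf a^\top\mathbf K\mathbf a=0$, so $\mathbf a^\top\mathbf y=\langle f,h\rangle_{\mathcal H}=0$. Hence $\mathbf y$ lies in the range of $\mathbf K$, and the sum $g$ in (2) interpolates $S$. Every interpolant $f$, including $g$, satisfies $\langle f,g\rangle_{\mathcal H}=R^2$. Thus $\|g\|_{\mathcal H}=R$, and Cauchy–Schwarz gives $\|f\|_{\mathcal H}\ge R$, with equality only for $f=g$.

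## 3 Risk Bounds via Stability

Following Mukherjee et al. (2006) and RRP, the expected $\mathrm{CV}_{loo}$ stability of an algorithm $S\mapsto f_S$ is measured by

$$\mathbb E_S\big[V(f_{S_i},z_i)-V(f_S,z_i)\big].$$

This quantity is known to bound the excess risk of empirical risk minimization. For interpolants the proof is immediate.

**Lemma 2 (Excess risk and stability).** *For every $i$,*

$$\mathbb E_S\Big[I[f_{S_i}^\dagger]-\inf_{f\in\mathcal H}I[f]\Big]\le \mathbb E_S\, I[f_{S_i}^\dagger]=\mathbb E_S\big[V(f_{S_i}^\dagger,z_i)-V(f_S^\dagger,z_i)\big].$$

*Proof.* The inequality holds because $I\ge0$. The equality holds because $z_i$ is independent of $S_i$ and $V(f_S^\dagger,z_i)=0$. ∎

## 4 $\mathrm{CV}_{loo}$ Stability of Kernel Interpolants

Write arbitrary interpolants of $S$ and $S_i$ as

$$\hat f_S=f_S^\dagger+u,\qquad \hat f_{S_i}=f_{S_i}^\dagger+u_i,\qquad u,u_i\in\mathcal H.$$

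RRP describe their solutions by coefficient vectors $\mathbf K^\dagger\mathbf y+(\mathbf I-\mathbf K^\dagger\mathbf K)\mathbf v$, and likewise on $S_i$ with a vector $\mathbf v_i$. This is the special case $u=\sum_j[(\mathbf I-\mathbf K^\dagger\mathbf K)\mathbf v]_jK_{\mathbf x_j}$, and their choice $\mathbf v=\mathbf v_i=\mathbf 0$ gives $u=u_i=0$. In fact, null vectors of a kernel matrix always represent the zero function (Remark 1). We allow general $u,u_i$ so as to cover every interpolant in $\mathcal H$.

The quantities in their bound are

$$B=\|\mathbf K^{1/2}\|_{op}\,\|\mathbf K^\dagger\|_{op}\operatorname{cond}(\mathbf K)\,\|\mathbf y\|,\qquad \beta_1=\mathbb E_S[B],\qquad \beta_2=\mathbb E_S[B^2].$$

They assume $K(\mathbf x,\mathbf x')\le\kappa$ and $|y|\le M$. We need only the diagonal case of the first assumption.

**Theorem 3 (Main Theorem of RRP, with explicit constants).** *Suppose that $K(\mathbf x,\mathbf x)\le\kappa$ almost surely. Then for every $i$ and all interpolants $\hat f_S,\hat f_{S_i}$,*

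$$
\begin{aligned}
\mathbb E_S\big[V(\hat f_{S_i},z_i)-V(\hat f_S,z_i)\big]
&\le \kappa\,\mathbb E_S\Big[\big(\|\hat f_S\|_{\mathcal H}+\|\hat f_{S_i}\|_{\mathcal H}\big)^2\Big]\\
&\le \kappa\,\mathbb E_S\Big[\big(2B+\|u\|_{\mathcal H}+\|u_i\|_{\mathcal H}\big)^2\Big]=:\beta_{CV}.
\end{aligned}
\tag{3}
$$

*Both bounds are minimized at $u=u_i=0$, that is, by the minimum norm interpolants. For these,*

$$\beta_{CV}=C_1\beta_1+C_2\beta_2\qquad\text{with } C_1=0,\quad C_2=4\kappa.$$

*In particular, the constants depend on neither $d$ nor $n$. Moreover, (3) remains true with $B$ replaced by $R$, which is at most $B$.*

Together with Lemma 2, this gives the risk bound of RRP.

**Corollary 4.** *Under the same assumption,*

$$\mathbb E_S\Big[I[f_{S_i}^\dagger]-\inf_{f\in\mathcal H}I[f]\Big]\le 4\kappa\,\mathbb E_S\big[\mathbf y^\top\mathbf K^\dagger\mathbf y\big]\le4\kappa\beta_2 .$$

**Remark 5 (Linear regression).** For the linear kernel with data matrix $\mathbf X\in\mathbb R^{d\times n}$, we have $\mathbf K=\mathbf X^\top\mathbf X$ and $\|\mathbf K^\dagger\|_{op}=\|\mathbf X^\dagger\|_{op}^2$. Hence $R\le\|\mathbf X^\dagger\|_{op}\|\mathbf y\|$, and the theorem holds with this product in place of $B$. This is the variant that RRP prove separately in their Appendix B.

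### 4.1 Key lemma

**Lemma 6.** $\ \|f_{S_i}^\dagger\|_{\mathcal H}\le\|f_S^\dagger\|_{\mathcal H}=R\le B$.

*Proof.* The function $f_S^\dagger$ interpolates $S_i$, and $f_{S_i}^\dagger$ has the least norm among the functions that do. This gives the first inequality, and the equality is (2). Finally, since $\|\mathbf K^{1/2}\|_{op}^2=\|\mathbf K\|_{op}$,

$$R^2\le\|\mathbf K^\dagger\|_{op}\|\mathbf y\|^2\le\operatorname{cond}(\mathbf K)^3\,\|\mathbf K^\dagger\|_{op}\|\mathbf y\|^2=B^2. \tag{4}$$

If $\mathbf K=0$, every term of (4) is zero. ∎

### 4.2 Proof of Theorem 3

Use in turn $y_i=\hat f_S(\mathbf x_i)$, inequality (1), and the triangle inequality with Lemma 6:

$$
\begin{aligned}
V(\hat f_{S_i},z_i)-V(\hat f_S,z_i)
&=\big(\hat f_S(\mathbf x_i)-\hat f_{S_i}(\mathbf x_i)\big)^2\\
&\le\kappa\big(\|\hat f_S\|_{\mathcal H}+\|\hat f_{S_i}\|_{\mathcal H}\big)^2\\
&\le\kappa\big(2R+\|u\|_{\mathcal H}+\|u_i\|_{\mathcal H}\big)^2 .
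\end{aligned}
\tag{5}
$$

Taking expectations gives (3) with $R$, and hence with $B$. The first bound in (3) is minimized by $f_S^\dagger,f_{S_i}^\dagger$ by their definition. The second is nondecreasing in $\|u\|_{\mathcal H}$ and $\|u_i\|_{\mathcal H}$, and equals $4\kappa\beta_2$ when both vanish. ∎

## 5 Remarks and Related Work

**Constants.** When the evaluation bound is normalized as in (1), the two key lemmas of RRP yield $C_1=2M\sqrt\kappa$ and $C_2=2\kappa$. Our argument gives this pair as well. If $|y|\le M$, then (1) and Lemma 6 show that $r=y_i-f_{S_i}^\dagger(\mathbf x_i)$ satisfies both $|r|\le M+\sqrt\kappa R$ and $|r|\le2\sqrt\kappa R$. Multiplying these,

$$r^2\le 2M\sqrt\kappa\,R+2\kappa R^2\le 2M\sqrt\kappa\,B+2\kappa B^2 .$$

Dependence of the constants on $\kappa$ is unavoidable. Replacing $K$ by $tK$ leaves the minimum norm interpolants unchanged and multiplies $B$ by $t^{-1/2}$.

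**The condition number.** By (4), passing from $B^2$ to $R^2$ saves a factor of at least $\operatorname{cond}(\mathbf K)^3$. The connection that RRP draw between numerical and statistical stability also takes a direct form. Using $K(\mathbf x_i,\mathbf x_i)\le\|\mathbf K\|_{op}$ in place of $\kappa$ in (5) gives, with no boundedness assumption,

$$V(f_{S_i}^\dagger,z_i)\le4\operatorname{cond}(\mathbf K)\,\|\mathbf y\|^2 .$$

**Why no perturbation estimate is needed.** By (1), $y_i^2\le\kappa R^2$, so $\kappa\beta_2\ge\mathbb E[y^2]=I[0]$. With either pair of constants, the bound is therefore at least the risk of the zero function. A bound of this size requires no cancellation between the label and the prediction, and we can estimate each separately.

**Algebraic proofs.** RRP first use a local Lipschitz estimate for the loss. They then express deletion as two rank-one updates of $\mathbf K$, taken to have full rank, and apply two pseudoinverse formulas of Meyer (1973). For invertible $\mathbf K$, one could instead derive the classical identity $r=(\mathbf K^{-1}\mathbf y)_i/(\mathbf K^{-1})_{ii}$ (Rippa, 1999; see also Shen et al., 2023, Corollary 3.4) and estimate its numerator and denominator. Our proof uses no formula for the leave-one-out solution or its residual.

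**The projection proof.** The closest earlier argument, and the simplest we know of, shows that $f_S^\dagger-f_{S_i}^\dagger$ is orthogonal to $f_{S_i}^\dagger$ and then applies Pythagoras' theorem:

$$V(f_{S_i}^\dagger,z_i)\le\kappa\|f_S^\dagger-f_{S_i}^\dagger\|_{\mathcal H}^2=\kappa\big(\|f_S^\dagger\|_{\mathcal H}^2-\|f_{S_i}^\dagger\|_{\mathcal H}^2\big). \tag{6}$$

Liang and Recht (2023, Lemma 3.1 of the arXiv version) prove an exact form of (6). Shen et al. (2023, Theorem 3.1) give the projection for linear regression. Raginsky and Recht (2026, Theorem 1) give a short general proof and trace the result to Golomb and Weinberger (1959).

These statements are not phrased as proofs of the RRP theorem, but they lead to one. To complete it one adds (2), (4), and the triangle inequality for general interpolants. Our proof shows that once these ingredients are present, the orthogonality and Pythagoras steps can be deleted.

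The deleted steps are not hidden elsewhere in our argument. With $R$ read as the least norm of an interpolant of $S$, the chain (5) holds in every normed function space in which $|f(\mathbf x_i)|\le\sqrt\kappa\|f\|$ and the minima are attained. In that generality (6) is false (Appendix A.1). The price of the simplification is a constant: (6) gives $C_2=\kappa$ where we get $4\kappa$. Inequality (6) also telescopes along a growing sample, which matters for the online bounds in those papers but plays no role in this theorem.

**What is borrowed.** None of the individual inequalities is new. Writing the held-out residual as a difference of two interpolants is also the first step of Raginsky and Recht, who carry it out in Banach spaces. Bounding a minimum norm by the norm of a feasible competitor is standard. Controlling an interpolant only through its norm is the viewpoint of Koehler et al. (2021). Our contribution is the observation that these elementary facts already give the whole theorem.

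## 6 Conclusions

The stability of any pair of kernel interpolants is bounded in terms of their norms, so the minimum norm interpolants minimize the bound by definition. Deleting a point cannot increase the minimum norm, and the square of that norm is $\mathbf y^\top\mathbf K^\dagger\mathbf y$. These facts give the theorem of RRP, its risk corollary and its linear regression variant.

## References

- O. Bousquet and A. Elisseeff (2002). Stability and generalization. *Journal of Machine Learning Research* 2, 499–526.
- M. Golomb and H. F. Weinberger (1959). Optimal approximation and error bounds. In *On Numerical Approximation*, University of Wisconsin Press, 117–190.
- F. Koehler, L. Zhou, D. J. Sutherland and N. Srebro (2021). Uniform convergence of interpolators: Gaussian width, norm bounds, and benign overfitting. arXiv:2106.09276.
- T. Liang and A. Rakhlin (2020). Just interpolate: kernel "ridgeless" regression can generalize. *Annals of Statistics* 48, 1329–1347.
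- T. Liang and B. Recht (2023). Interpolating classifiers make few mistakes. *Journal of Machine Learning Research* 24. arXiv:2101.11815.
- C. D. Meyer (1973). Generalized inversion of modified matrices. *SIAM Journal on Applied Mathematics* 24, 315–323.
- S. Mukherjee, P. Niyogi, T. Poggio and R. Rifkin (2006). Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization. *Advances in Computational Mathematics* 25, 161–193.
- M. Raginsky and B. Recht (2026). Separating geometry from probability in the analysis of generalization. arXiv:2604.19560.
- A. Rangamani, L. Rosasco and T. Poggio (2020). For interpolating kernel machines, minimizing the norm of the ERM solution minimizes stability. arXiv:2006.15522. Our comparisons refer to this text; we have not consulted the 2023 journal version.
- S. Rippa (1999). An algorithm for selecting a good value for the parameter $c$ in radial basis function interpolation. *Advances in Computational Mathematics* 11, 193–210.
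- D. Shen, D. Song, P. Ding and J. S. Sekhon (2023). Benign overfitting beyond prediction: the ordinary least squares interpolator. arXiv:2309.15769.

## Appendix A: Two Examples

Neither example is used in the proof of Theorem 3.

### A.1 General norms

Consider the functions $\mathbf x\mapsto\mathbf w^\top\mathbf x$ on $\mathbb R^2$ with norm $\|\mathbf w\|_\infty$. Take $z_1=(\mathbf e_1,1)$ and $z_2=(\mathbf e_2,1)$, so the evaluation bound holds with $\kappa=1$.

The only interpolant of $S$ is $\mathbf w=(1,1)$, so $R=1$. The vector $(1,-1)$ is a minimum norm interpolant of $S_2=(z_1)$, and its loss at $z_2$ is $4=4\kappa R^2$. Thus (5) holds with equality, while the right side of (6) is $0$.

### A.2 Interpolation cannot be dropped

Since Theorem 3 allows singular $\mathbf K$, one may ask whether it extends to least squares solutions that do not interpolate. With $\operatorname{cond}(\mathbf K)$ as defined in Section 2.1, it does not.

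Take the linear kernel with $d=1$, $n=2$ and $y\equiv1$. Let $x=\varepsilon$ with probability $\varepsilon\in(0,1)$ and $x=1$ otherwise, so that $\kappa=M=1$. Then $\mathbf K$ has rank one, $\operatorname{cond}(\mathbf K)=1$ and $B^2=2/(x_1^2+x_2^2)$. Hence $\beta_2\le\varepsilon^2\varepsilon^{-2}+2=3$ and $\beta_1\le\sqrt3$.

With probability $\varepsilon(1-\varepsilon)$ we have $(x_1,x_2)=(\varepsilon,1)$, and then the solution on $S_2$ has loss $(\varepsilon^{-1}-1)^2$ at $z_2$. The least squares solution on $S$ always has loss at most $\|\mathbf y\|^2=2$ at $z_2$, by comparison with the zero function. The expected stability is therefore at least $(1-\varepsilon)^3/\varepsilon-2$, which is unbounded as $\varepsilon\to0$.
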